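\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\DeclareMathOperator{\tr}{tr}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tsup}{\hat{\theta}_\mathrm{sup}}
\newcommand{\tsemi}{\hat{\theta}_\mathrm{semi}}
\newcommand{\topt}{\hat{\theta}_\mathrm{opt}}
\newcommand{\Gopt}{G_\mathrm{opt}}

\title{The Guaranteed Gain of Contrastive Pessimistic\\ Likelihood Estimation for Semi-Supervised LDA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Semi-supervised LDA, when estimated by maximum contrastive pessimistic likelihood, is known to attain a strictly higher log-likelihood on the full training set than supervised LDA. We determine how much higher. Take $N$ labeled and $M$ unlabeled samples in $d$ dimensions, with $d$ at least a constant times the number of classes $K$. Except with a probability that is exponentially small in $d$, the gain is at least a constant times
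\[
\Gamma=\frac{M^2d^2}{4N(M+d)} \, .
\]
This holds at all sample sizes, for every feature distribution, and for all labelings at once. No moments need to exist. The constant tends to one when $K\ll d\ll N$, which is best possible: on certain continuous distributions, even the estimate that knows all labels gains only $(1+o(1))\Gamma$. We also show that, for Gaussian classes and for data sets of bounded leverage, the semi-supervised estimate recovers all but a vanishing fraction of that optimal gain as the dimensionality grows.
\end{abstract}

\section{Introduction}

Ninety years after Fisher introduced it \cite{fisher}, linear discriminant analysis (LDA) remains a standard classifier. It was also among the first for which the use of unlabeled data was studied \cite{mclachlan}. For likelihood-based classifiers, such use is risky: when the model is misspecified, the classical procedures can deteriorate as unlabeled samples are added \cite{cozman}.

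Loog \cite{loog} removed this risk, as far as the log-likelihood on the full training set is concerned, by means of maximum contrastive pessimistic likelihood (MCPL) estimation. His main theorem states that MCPL-based LDA is almost surely strictly better than supervised LDA, provided that the supervised problem is well-posed, the features are continuously distributed, and there is at least one unlabeled sample. The theorem gives the sign of the improvement only. It leaves open the possibility that, for an unfavorable distribution, the improvement is negligible.

In this work, we show that no such distribution exists once the dimensionality $d$ is large compared to the number of classes $K$. Our main result, Theorem \ref{thm:main}, is that for every $\epsilon\in(0,1)$ there is a $C$ such that, if $d\ge CK$, then with probability at least $1-e^{-d/C}$
\begin{equation}\label{eq:intro}
L(\tsemi|X_{V^\ast})-L(\tsup|X_{V^\ast})\;\ge\;\frac{1-\epsilon}{1+C\sqrt{d/N}}\;\Gamma \, ,
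\qquad \Gamma=\frac{M^2d^2}{4N(M+d)} \, .
\end{equation}
Here $N$ and $M$ are the numbers of labeled and unlabeled samples and $L(\cdot|X_{V^\ast})$ is the log-likelihood on the full training set with its true labels. Besides well-posedness, which forces $N>d$, we only assume that the feature vectors are exchangeable. They may be discrete or heavy-tailed, and all labels may be chosen by an adversary who has seen the features. The quantity $\Gamma$, including its factor $1/4$, cannot be improved by any estimator of the LDA parameters.

The proof has two parts. First, outside of the $K-1$ discriminant directions, the fitted model is a single Gaussian. MCPL therefore profits from every disagreement between the second moments of the labeled and the unlabeled sample, except possibly in a few directions. Second, these two samples must disagree in many directions, whatever the distribution. The second part takes most of the work. A computation of the expected disagreement does not suffice, because that expectation may come entirely from rare events or from the few directions that have to be discarded.

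\subsection{Outline}

Section \ref{sect:rel} fixes notation, discusses earlier work, and lists the results we rely on. Section \ref{sect:theory} contains the general theory on the disagreement between samples. Section \ref{sect:lda} applies it to LDA and arrives at Equation (\ref{eq:intro}), along with a bound in expectation that has explicit constants. Section \ref{sect:opt} compares MCPL to the estimate that has access to all labels and establishes sharpness. Section \ref{sect:disc} discusses limitations and Section \ref{sect:conc} concludes.

\section{Background and Preliminaries}\label{sect:rel}

Let $X=\{(z_i,y_i)\}_{i=1}^N$ be the labeled data, with $z_i\in\mathbb{R}^d$ and $y_i\in\{1,\dots,K\}$, and let $U=\{z_i\}_{i=N+1}^{N+M}$ be the unlabeled data, with $M\ge1$. Throughout,
\[
n=N+M \, ,\qquad m=\min(N,M) \, ,\qquad p=d+1 \, .
\]
A labeling $V$ of $U$ gives a fully labeled set $X_V$, and $V^\ast$ denotes the true labeling. With $\bar z_i=(1,z_i)\in\mathbb{R}^p$, we write $S_X$, $S_U$, and $S$ for the averages of $\bar z_i\bar z_i^T$ over the labeled samples, the unlabeled samples, and all samples. These matrices do not depend on any labels.

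For matrices, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_\op$ is the operator norm, and $s_1\ge s_2\ge\cdots$ are the singular values. For vectors, $|\cdot|$ is the Euclidean norm.

\subsection{Supervised and MCPL-Based LDA}

The LDA model is $f_\theta(z,k)=\pi_k\,g(z|\mu_k,\Sigma)$, with $g$ the normal density, positive priors $\pi_k$, and a positive definite $\Sigma$. The log-likelihood is $L(\theta|X)=\sum_{i\le N}\log f_\theta(z_i,y_i)$. The supervised problem is \emph{well-posed} if every class occurs in $X$ and the within-class covariance matrix of $X$ is nonsingular. In that case $S_X$ is nonsingular, so $N\ge p$, and $L(\cdot|X)$ and $L(\cdot|X_{V^\ast})$ have unique maximizers $\tsup$ and $\topt$.

A soft labeling $q$ assigns a probability vector $(q_{1i},\dots,q_{Ki})$ to every unlabeled $z_i$. Following \cite{loog}, put
\[
\begin{split}
L(\theta|X,U,q)&=L(\theta|X)+\sum_{i>N}\sum_{k=1}^K q_{ki}\log f_\theta(z_i,k) \, ,\\
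CL(\theta,q)&=L(\theta|X,U,q)-L(\tsup|X,U,q) \, .
\end{split}
\]
The MCPL estimate $\tsemi$ maximizes $\min_q CL(\theta,q)$. We study the following quantities.

\begin{defn}[Gains]
For a well-posed problem, the guaranteed gain and the optimal gain are
\[
G=\min_V\big[L(\tsemi|X_V)-L(\tsup|X_V)\big] \, ,\qquad
\Gopt=L(\topt|X_{V^\ast})-L(\tsup|X_{V^\ast}) \, .
\]
Furthermore, $G_\ast$ is the minimum of $G$ over all $y_1,\dots,y_N$ for which the problem is well-posed, with $G_\ast=\infty$ if there are none.
\end{defn}

So $G_\ast$ depends on the features alone, and for every well-posed problem
\begin{equation}\label{eq:chain}
G_\ast\le G\le L(\tsemi|X_{V^\ast})-L(\tsup|X_{V^\ast})\le\Gopt \, .
\end{equation}
The features are \emph{exchangeable} if the law of $(z_1,\dots,z_n)$ is invariant under permutations. This covers independent draws from any distribution as well as a random split of any fixed data set.

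\subsection{Earlier Improvement Guarantees}

Theorem 1 of \cite{loog} says that the log-likelihood difference in Equation (\ref{eq:chain}) is almost surely positive for continuous features. Theorem 2 of that work concerns positivity in expectation. Both rest on the observation that $\tsemi$ reproduces the mean of all data, whereas $\tsup$ reproduces the mean of the labeled data. This observation, extended to second moments, is our starting point too.

Later work carried the principle over to other settings. Krijthe and Loog obtained a safe least squares classifier by a projection \cite{krijthe17} and studied which margin-based losses admit safe improvements \cite{krijthe18}. Trapp et al.\ \cite{trapp} treated sum-product networks. Kouw and Loog \cite{kouw} gave a strict improvement result for discriminant analysis in domain adaptation. A survey of the theory can be found in \cite{mey}. The pessimistic guarantees in these works assert non-degradation or strict improvement. We know of no earlier distribution-free rate for the gain of MCPL.

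\subsection{Random Second-Moment Matrices}\label{sect:tools}

Two earlier lower bounds are close in spirit to Section \ref{sect:theory}. Mourtada \cite{mourtada} uses the fact that leverages sum to the dimensionality to bound the expected trace of an inverse sample covariance matrix from below, for any distribution. Haikin, Zamir, and Gavish \cite{haikin} bound expected moments of random subsets of unit-norm frames. Under moment conditions, the Frobenius error of a sample covariance matrix is moreover known to concentrate \cite{puchkin}. We need a bound that holds with high probability, requires no moments, and survives the removal of some eigenvalues.

We use the following published inequalities.
\begin{enumerate}
\item[(I1)] A sum of values sampled without replacement from a list of numbers in $[0,a]$, whose expectation is at most $\mu$, exceeds its expectation by $s\in(0,\mu]$ with probability at most $\exp(-s^2/(3a\mu))$. This is Bernstein's inequality, which applies by \cite[Theorem 4]{hoeffding}.

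\item[(I2)] Let $\varepsilon$ be uniform on the vectors in $\{-1,1\}^{2J}$ with sum zero. If $\varphi$ is convex and $\sqrt\tau$-Lipschitz on $\mathbb{R}^{2J}$, then $P(|\varphi(\varepsilon)-E\varphi(\varepsilon)|\ge s)\le2\exp(-c_0s^2/\tau)$ for all $s>0$, with $c_0>0$ an absolute constant \cite[Theorem 3.1]{acw}. In particular, the variance is at most $2\tau/c_0$.

\item[(I3)] Let $A$ be a sum of matrices sampled without replacement from a list of positive semidefinite $k\times k$ matrices of operator norm at most $a$. If $EA=\Id$, then $P(\|A-\Id\|_\op\ge s)\le2k\exp(-s^2/(3a))$ for $0<s<1$ \cite[Theorem 2.2]{tropp}.

\item[(I4)] For $k\ge d$, all singular values of a $k\times d$ matrix of independent standard normal entries are within $\sqrt d+s$ of $\sqrt k$, with probability at least $1-2e^{-s^2/2}$ \cite[Theorem II.13]{ds}.
\end{enumerate}
Besides Cauchy interlacing, we also need two standard facts on singular values \cite{bhatia}:
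\begin{equation}\label{eq:weyl}
\begin{aligned}
s_{j+\ell}(Y)&\le s_j(Y') &&\text{if } \operatorname{rank}(Y-Y')\le\ell \, ,\\
s_j(P^{1/2}YP^{1/2})&\le s_j(Y) &&\text{if } 0\preceq P\preceq\Id \, .
\end{aligned}
\end{equation}

\section{Unavoidable Disagreement between Samples}\label{sect:theory}

For a symmetric $p\times p$ matrix $Y$ and $t>0$, let
\[
\Psi_t(Y)=\sum_{j=1}^p\min\{s_j(Y)^2,t^2\} \, .
\]
No direction contributes more than $t^2$ to this sum, so a lower bound on it is little affected by discarding a few directions. The principal result of this section, Lemma \ref{lem:anti}, bounds $\Psi_t(A-\Id)$ from below when $A$ is the second-moment matrix of a random subset of arbitrary vectors.

\subsection{Shrinking the Data}

We first contract the space so that no direction carries too large a fourth moment, while the total stays large. The construction is a constrained variant of Lewis's determinant maximization \cite{lewis}.

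\begin{lem}\label{lem:shrink}
Let $v_1,\dots,v_{2J}\in\mathbb{R}^p$, $T=\sum_iv_iv_i^T$, and $\tau>0$. There are a matrix $0\prec P\preceq\Id$ and an orthogonal projection $\Pi$, of rank $p-r$ say, such that the vectors $w_i=P^{1/2}v_i$ satisfy
\[
Q:=\sum_i|w_i|^2w_iw_i^T\preceq\tau\Id
\qquad\text{and}\qquad
F:=\tr Q\ge\tau r+\frac{(\tr\Pi T)^2}{2J} \, .
\]
\end{lem}

To prove this, let $P$ minimize $\frac12\sum_i(v_i^TPv_i)^2-\tau\log\det P$ over $0\prec P\preceq\Id$. A minimizer exists, as the objective tends to infinity when $\det P\to0$. The negative gradient
\[
\Lambda=\tau P^{-1}-\sum_i(v_i^TPv_i)\,v_iv_i^T
\]
satisfies $\tr\Lambda(P'-P)\le0$ for all feasible $P'$. Taking $P'=P-xx^T$ for short vectors $x$ gives $\Lambda\succeq0$. Taking $P'=\Id$ then gives $\Lambda(\Id-P)=0$. Let $\Pi$ project onto the kernel of $\Id-P$. Then $\Lambda=\Pi\Lambda\Pi$ and $P^{1/2}\Pi=\Pi$, so
\[
Q=P^{1/2}(\tau P^{-1}-\Lambda)P^{1/2}=\tau\Id-\Lambda \, .
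\]
Hence $Q\preceq\tau\Id$ and $\tr(\Id-\Pi)Q=\tau r$. Finally, $\Pi w_i=\Pi v_i$ and the Cauchy--Schwarz inequality yield $\tr\Pi Q\ge\sum_i|\Pi v_i|^4\ge(\tr\Pi T)^2/(2J)$, which proves the lemma.

\subsection{Random Halves}

After the contraction, the difference between two random halves of the data is well behaved.

\begin{lem}\label{lem:signs}
In the setting of Lemma \ref{lem:shrink}, let $\varepsilon$ be as in (I2) and $Y=\sum_i\varepsilon_iw_iw_i^T$. Then
\begin{equation}\label{eq:moments}
E\|Y\|^2\ge F-\tau \, ,\qquad E\tr Y^4\le6\tau E\|Y\|^2\le12\tau^2p \, .
\end{equation}
Moreover, with $c_1=\sqrt{1+2/c_0}$ and any $s,t>0$, we have with probability at least $1-4\exp(-c_0s^2/\tau)$ that
\begin{equation}\label{eq:conc}
\sqrt{\Psi_t(Y)}\ge\sqrt F-c_1\sqrt\tau-\frac{\tau\sqrt p}{t}-2s \, .
\end{equation}
\end{lem}

For the proof, note that every symmetric $H$ satisfies
\[
\sum_i(w_i^THw_i)^2\le\sum_i|w_i|^2|Hw_i|^2=\tr HQH\le\tau\|H\|^2 \, .
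\]
By duality, the linear map $\varepsilon\mapsto Y$ on $\mathbb{R}^{2J}$ is $\sqrt\tau$-Lipschitz. In particular, $\|\sum_iw_iw_i^T\|^2\le2J\tau$. As $E\varepsilon_i\varepsilon_j=-1/(2J-1)$ for $i\ne j$,
\[
E\|Y\|^2=\frac{2J}{2J-1}\bigg[F-\frac1{2J}\Big\|\sum_iw_iw_i^T\Big\|^2\bigg] \, .
\]
The bracket is nonnegative and at least $F-\tau$, which gives the first claim.

Next, generate $\varepsilon$ by pairing the indices uniformly at random and giving the members of each pair opposite signs, independently across pairs. Given the pairing, $Y$ is a sum of matrices $B_j=w_aw_a^T-w_bw_b^T$ with independent fair signs. From $(A-A')^2\preceq2A^2+2A'^2$ we get $\sum_jB_j^2\preceq2Q\preceq2\tau\Id$. The conditional expectation of $\|Y\|^2$ is $\tr\sum_jB_j^2\le2\tau p$. Because $\tr(B_jB_l)^2\le\tr B_j^2B_l^2$, that of $\tr Y^4$ is
\[
\sum_j\tr B_j^4+\sum_{j\ne l}\big[2\tr B_j^2B_l^2+\tr(B_jB_l)^2\big]
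\le3\tr\Big(\sum_jB_j^2\Big)^2\le6\tau\tr\sum_jB_j^2 \, .
\]
This proves Equation (\ref{eq:moments}).

Finally, let $\Delta(Y)$ be the Frobenius distance from $Y$ to the symmetric matrices of operator norm at most $t$. The nearest such matrix is obtained by clipping the eigenvalues of $Y$, so $\sqrt{\Psi_t(Y)}\ge\|Y\|-\Delta(Y)$. Since $(x-t)_+\le x^2/(4t)$, we have $\Delta(Y)^2\le\tr Y^4/(16t^2)$, and hence $E\Delta(Y)\le\tau\sqrt p/t$. Both $\|Y\|$ and $\Delta(Y)$ are convex and $\sqrt\tau$-Lipschitz in $\varepsilon$. The variance bound in (I2) gives $(E\|Y\|)^2\ge F-c_1^2\tau$, so $E\|Y\|\ge\sqrt F-c_1\sqrt\tau$. Applying the tail bound in (I2) to both functions gives Equation (\ref{eq:conc}) and completes the proof.

\subsection{From Two Samples to One}

If one random subset had a fair chance of being close to the identity, two independent subsets would have a fair chance of being close to each other. Lemma \ref{lem:signs} rules this out. To keep the sharp constant, we compare the two subsets through a variance identity and avoid the triangle inequality.

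\begin{lem}\label{lem:anti}
For every $\epsilon\in(0,1)$ there is a $B\ge1$ with the following property. Let $p\ge B$, let $v_1,\dots,v_n\in\mathbb{R}^p$ be arbitrary, and let $I$ be a uniformly random subset of $\{1,\dots,n\}$ of size $m$, where $1\le m\le n/2$. Put
\[
A_I=\sum_{i\in I}v_iv_i^T \, ,\qquad\sigma^2=\Big(1-\frac mn\Big)\frac pm \, ,\qquad\nu^2=\frac{\sigma^2}{1+\sigma^2} \, .
\]
Then $\Psi_{B\nu}(A_I-\Id)\ge(1-\epsilon)p\nu^2$ with probability at least $1-e^{-p/B}$.
\end{lem}

The proof takes up the rest of this section. Set
\[
\alpha=\frac mn \, ,\quad\delta=\frac{\epsilon^2}{208} \, ,\quad B_0=\frac{8}{\delta^3}\sqrt{\frac2\epsilon} \, ,\quad t=B_0\nu \, ,\quad Z_I=\Psi_t(A_I-\Id) \, .
\]
Let $\mathcal B$ be the family of sets $I$ with $Z_I<(1-\epsilon)p\nu^2$ and let $\beta$ be its probability. As $\Psi_t$ is nondecreasing in $t$, it is enough to show that $\beta\le e^{-cp}$ for all large $p$, where $c>0$ and the threshold on $p$ depend on $\epsilon$ only.

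If $m<\epsilon p$, then $\sigma^2\ge1/2$ and so $t\ge1$. Since $A_I$ has at least $p-m$ zero eigenvalues, $Z_I\ge(1-\epsilon)p$ and $\beta=0$. We may therefore assume that $m\ge\epsilon p$ and $\beta>0$. Then $1+\sigma^2\le2/\epsilon$, and so $8\sigma/\delta^3\le t\le B_0$.

\paragraph{The sets in $\mathcal B$.}
Let $\Pi_I$ be the spectral projection of $A_I$ for the interval $[1-t,1+t]$ and let $p-\ell_I$ be its rank. Put $R_I=\Pi_I(A_I-\Id)$ and $h_I=1+\tr R_I/p$. Then $Z_I=\|R_I\|^2+t^2\ell_I$. For $I\in\mathcal B$, it follows that
\begin{equation}\label{eq:bad}
\|R_I\|^2\le p \, ,\qquad\ell_I\le\delta p \, ,\qquad0\le h_I\le2 \, ,\qquad\sum_{i\in I}|\Pi_Iv_i|^2=ph_I-\ell_I \, .
\end{equation}
Every term in the last sum is at most $\|\Pi_IA_I\Pi_I\|_\op\le1+B_0$.

\paragraph{Regular pairs.}
Let $I'$ be an independent copy of $I$ and let $J$ be the size of $I\setminus I'$. Apply Lemma \ref{lem:shrink}, with $\tau=8\sigma^2/\delta^2$, to the $2J$ vectors indexed by the symmetric difference of $I$ and $I'$. This gives $T$, $P$, $\Pi$, $r$, and $F$, all of which depend on the symmetric difference only. (For $J=0$, take $P=\Pi=\Id$ and $r=F=0$.) Given the symmetric difference, its division between $I$ and $I'$ is uniform, so Lemma \ref{lem:signs} applies to
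\[
Y=P^{1/2}(A_I-A_{I'})P^{1/2} \, .
\]
Call a pair $(I,I')\in\mathcal B\times\mathcal B$ \emph{regular} if
\begin{enumerate}
\item[(a)] $J\le(1-\alpha+\delta)m$;
\item[(b)] $\sum_{i\in I\cap I'}|\Pi_Iv_i|^2\le\alpha(ph_I-\ell_I)+\delta p$, and likewise with $I$ and $I'$ interchanged;
\item[(c)] $\sqrt{\Psi_t(Y)}\ge\sqrt F-4\delta\sigma\sqrt p$.
\end{enumerate}
Given $I\in\mathcal B$, the left-hand sides of (a) and (b) are sums over the random set $I'$, with expectations $(1-\alpha)m\le m$ and $\alpha(ph_I-\ell_I)\le p$. They are controlled by (I1). For (c), use Equation (\ref{eq:conc}) with $s=\delta\sigma\sqrt p$. We have $\tau\sqrt p/t\le s$, and also $c_1\sqrt\tau\le s$ once $p\ge8c_1^2/\delta^4$. For such $p$, the probability $\eta$ that $(I,I')$ lies in $\mathcal B\times\mathcal B$ without being regular thus satisfies
\begin{equation}\label{eq:eta}
\eta\le e^{-\delta^2\epsilon p/3}+2e^{-\delta^2p/(3+3B_0)}+4e^{-c_0\delta^4p/8} \, .
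\end{equation}

\paragraph{Regular pairs are far apart.}
Let $h=(h_I+h_{I'})/2\in[0,2]$. We claim that every regular pair has
\begin{equation}\label{eq:F}
\sqrt F\ge\sigma\sqrt{2p}\,(h-10\delta) \, .
\end{equation}
If $r>\delta^2p$, then $F\ge\tau r\ge8\sigma^2p$ and the claim holds. Suppose that $r\le\delta^2p$. Let $\Pi''$ project onto the intersection of the ranges of $\Pi$ and $\Pi_I$. Then $\Pi_0=\Pi_I-\Pi''$ is a projection of rank at most $r$ whose range lies in that of $\Pi_I$. Consequently,
\[
\tr\Pi_0A_I=\tr\Pi_0+\tr\Pi_0R_I\le r+\sqrt r\,\|R_I\|\le2\delta p \, .
\]
Using $\Pi\succeq\Pi''$, condition (b), and Equation (\ref{eq:bad}), we find
\[
\sum_{i\in I\setminus I'}|\Pi v_i|^2\ge\sum_{i\in I\setminus I'}|\Pi_Iv_i|^2-\tr\Pi_0A_I\ge(1-\alpha)ph_I-4\delta p \, .
\]
Adding the corresponding inequality for $I'$ and using $\alpha\le1/2$ gives $\tr\Pi T\ge2(1-\alpha)p(h-8\delta)$. By (a), $J\le(1-\alpha)(1+2\delta)m$. Lemma \ref{lem:shrink} now yields
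\[
\sqrt F\ge\sigma\sqrt{2p}\,\frac{(h-8\delta)_+}{\sqrt{1+2\delta}} \, ,
\]
and Equation (\ref{eq:F}) follows because $(1+2\delta)^{-1/2}\ge1-\delta$ and $h\le2$.

Together with (c), this gives $\sqrt{\Psi_t(Y)}\ge\sigma\sqrt{2p}\,(h-13\delta)_+$. The matrices $A_I-A_{I'}$ and $R_I-R_{I'}$ differ by a matrix of rank at most $\ell_I+\ell_{I'}$. By Equation (\ref{eq:weyl}), every regular pair therefore satisfies
\begin{equation}\label{eq:apart}
\|R_I-R_{I'}\|^2+t^2(\ell_I+\ell_{I'})\ge\Psi_t(A_I-A_{I'})\ge\Psi_t(Y)\ge2p\sigma^2(h^2-52\delta) \, .
\end{equation}

\paragraph{Averaging.}
Condition on $(I,I')\in\mathcal B\times\mathcal B$. The two sets remain independent and identically distributed, and the pair is irregular with probability $\eta/\beta^2$. Let $\bar Z$, $\bar R$, and $\bar h$ be the conditional means of $Z_I$, $R_I$, and $h_I$. The left-hand side of Equation (\ref{eq:apart}) is nonnegative and has conditional mean $2\bar Z-2\|\bar R\|^2$. Moreover, $\|\bar R\|^2\ge(\tr\bar R)^2/p=p(\bar h-1)^2$. Jensen's inequality and $h^2\le4$ then give
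\[
(1-\epsilon)\nu^2\ge\frac{\bar Z}{p}\ge(\bar h-1)^2+\sigma^2\bar h^2-\sigma^2\Big(52\delta+\frac{4\eta}{\beta^2}\Big) \, .
\]
The minimum of $(x-1)^2+\sigma^2x^2$ over $x$ is $\nu^2$. Hence
\[
52\delta+\frac{4\eta}{\beta^2}\ge\frac{\epsilon}{1+\sigma^2}\ge\frac{\epsilon^2}2 \, .
\]
As $52\delta=\epsilon^2/4$, we obtain $\beta^2\le16\eta/\epsilon^2$. In view of Equation (\ref{eq:eta}), this proves Lemma \ref{lem:anti}.

\section{The Gain of MCPL-Based LDA}\label{sect:lda}

We now relate $G$ to the disagreement between $S_X$ and $S$ and then apply the previous section.

\subsection{Preliminaries}\label{sect:prelim}

For $\lambda>0$, let
\[
\phi(\lambda)=\frac1\lambda-1+\log\lambda=\int_1^\lambda\frac{x-1}{x^2}\,dx \, .
\]
The integral shows that $\phi(\lambda)\ge\frac12(\lambda-1)^2/(1+|\lambda-1|)^2$. This bound increases with $|\lambda-1|$, so for every $u>0$
\begin{equation}\label{eq:philow}
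\phi(\lambda)\ge\frac{\min\{(\lambda-1)^2,u^2\}}{2(1+u)^2} \, .
\end{equation}
For positive definite $a\times a$ matrices $A$ and $A'$, let $\lambda_1\le\dots\le\lambda_a$ be the eigenvalues of $A^{-1}A'$ and put
\[
D(A,A')=\tr(A'^{-1}A)-a-\log\det(A'^{-1}A)=\sum_j\phi(\lambda_j) \, .
\]
For a subspace $H$, let $D_H(A,A')$ be the same quantity for the two quadratic forms restricted to $H$. If $H$ has codimension at most $k$, then
\begin{equation}\label{eq:interlace}
\sum_{j=k+1}^{a-k}\phi(\lambda_j)\le D_H(A,A')\le D(A,A') \, .
\end{equation}
It suffices to check this for codimension exactly $k$, where the restricted eigenvalues satisfy $\lambda_j\le\lambda'_j\le\lambda_{j+k}$. Recall that $\phi$ decreases up to $1$ and increases afterwards. For the lower bound, match $\lambda_j$ with $\lambda'_{j-k}$ if $\lambda_j<1$ and with $\lambda'_j$ otherwise. For the upper bound, match $\lambda'_j$ with $\lambda_j$ if $\lambda'_j<1$ and with $\lambda_{j+k}$ otherwise. Both matchings are injective.

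The Kullback--Leibler divergence between two LDA models can be expressed through $D$. Encode a labeled point as $\xi=(e_y,z)\in\mathbb{R}^{K+d}$, with $e_y$ the $y$th unit vector, and let $\Omega_\theta=E_\theta\,\xi\xi^T$. Taking the Schur complement of the class block gives
\[
\det\Omega_\theta=\det\Sigma\prod_k\pi_k \, ,\qquad
\xi^T\Omega_\theta^{-1}\xi=\frac1{\pi_y}+(z-\mu_y)^T\Sigma^{-1}(z-\mu_y) \, .
\]
Substituting these in the definition of $D$, we get
\begin{equation}\label{eq:kl}
\KL(\theta\|\theta')=\sum_k\pi_k\,\phi\Big(\frac{\pi_k}{\pi'_k}\Big)+\frac12D(\Omega_\theta,\Omega_{\theta'})-\frac12\sum_k\phi\Big(\frac{\pi'_k}{\pi_k}\Big) \, ,
\end{equation}
where the first sum equals $\sum_k\pi_k\log(\pi_k/\pi'_k)$. For a single class, this says that the divergence between two Gaussians is half the $D$ between their second-moment matrices of $(1,z)$.

Finally, we need the saddle point from \cite{loog}, in the form of an information projection \cite{csiszar}; compare also \cite{krijthe17,krijthe18}. We include the short argument. Let the problem be well-posed and let $\theta_q$ consist of the $q$-weighted class proportions, class means, and within-class covariance matrix of all $n$ samples. Its priors are positive and its covariance matrix dominates $\frac Nn\hat\Sigma_\mathrm{sup}$, so $\theta_q$ is a valid parameter that depends continuously on $q$. Now $\log f_\theta(z,y)$ is a linear function of $\xi\xi^T$, and $\Omega_{\theta_q}$ is the $q$-weighted sample average of $\xi\xi^T$. Hence $L(\theta|X,U,q)=nE_{\theta_q}\log f_\theta$ and
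\begin{equation}\label{eq:cl}
CL(\theta,q)=n\KL(\theta_q\|\tsup)-n\KL(\theta_q\|\theta) \, .
\end{equation}
Let $q^\circ$ minimize $\psi(q)=CL(\theta_q,q)=\max_\theta CL(\theta,q)$. For any $q$ and $q_s=(1-s)q^\circ+sq$ with $0<s<1$, linearity in the soft labels gives
\[
\psi(q^\circ)\le\psi(q_s)\le(1-s)\psi(q^\circ)+s\,CL(\theta_{q_s},q) \, .
\]
So $CL(\theta_{q_s},q)\ge\psi(q^\circ)$, and letting $s\to0$ shows that $\min_qCL(\theta_{q^\circ},q)=\psi(q^\circ)$. Every other $\theta$ has $CL(\theta,q^\circ)<\psi(q^\circ)$ by Equation (\ref{eq:cl}). Since the minimum of a linear function of $q$ is attained at a hard labeling, we conclude that
\begin{equation}\label{eq:G}
\tsemi=\theta_{q^\circ} \, ,\qquad G=n\KL(\tsemi\|\tsup) \, ,\qquad\Gopt=n\KL(\topt\|\tsup) \, .
\end{equation}

\subsection{Improvements for Every Data Set}

Under every $\theta_q$, and so under $\tsemi$, the second-moment matrix of $\bar z=(1,z)$ is $S$. Under $\tsup$, it is $S_X$. By Equation (\ref{eq:G}), $G=0$ therefore forces $S=S_X$, that is, $S_U=S_X$.

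To quantify this, identify $\mathbb{R}^p$ with the affine functions of $z$. Let $H$ be the subspace of those functions that take the same value at all $K$ supervised class means. It contains the constants and has codimension at most $K-1$. Choose a basis of $H$ that consists of the constant $1$ and the coordinates of a linear map $z\mapsto Oz$. Under $\tsup$, the vector $Oz$ has the same normal distribution in every class, so it is Gaussian.

Passing from $(z,y)$ to $Oz$ cannot increase the divergence between $\tsemi$ and $\tsup$. Neither can replacing the law of $Oz$ under $\tsemi$ by the Gaussian with the same mean and covariance, as this preserves the cross-entropy and does not lower the entropy. Equation (\ref{eq:kl}), for a single class, now gives
\begin{equation}\label{eq:DH}
G\ge\frac n2D_H(S,S_X) \, .
\end{equation}
(If $H$ contains only the constants, the right-hand side is zero.) Combining this with Equation (\ref{eq:interlace}), we have shown the following.

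\begin{thm}\label{thm:det}
Let the supervised problem be well-posed and let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of $S^{-1}S_X$. Then $G>0$ whenever $S_U\ne S_X$, and
\[
G\ge\frac n2\sum_{j=K}^{p-K+1}\phi(\lambda_j) \, .
\]
\end{thm}

For continuous features, the two sample means differ almost surely, so this contains Theorem 1 of \cite{loog}. For $M\le d$, the matrix $S_U$ is singular and the improvement is strict for every well-posed data set.

\subsection{Improvements with High Probability}

Suppose now that the features are exchangeable. Applying an independent random permutation does not change their law, so it is enough to consider $n$ fixed vectors in uniformly random order. Then $S$ is fixed. We may assume that $S$ is nonsingular and $N\ge p$, since otherwise $G_\ast=\infty$.

Let $I$ index the smaller of the two samples and put $v_i=(mS)^{-1/2}\bar z_i$. Because $NS_X+MS_U=nS$, we have
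\begin{equation}\label{eq:flip}
S^{-1/2}S_XS^{-1/2}-\Id=\pm\frac mN(A_I-\Id) \, ,
\end{equation}
with the plus sign if $I$ is the labeled sample and the minus sign if it is the unlabeled one.

Fix $\epsilon\in(0,1/2)$, take $B$, $\sigma$, and $\nu$ from Lemma \ref{lem:anti}, and assume that $p\ge2KB^2/\epsilon$. Put $u=B\nu m/N$. As $\nu^2\le p/m$, we have $u\le B\sqrt{p/N}$. Theorem \ref{thm:det}, which omits fewer than $2K$ eigenvalues, and Equation (\ref{eq:philow}) give
\[
G_\ast\ge\frac{nm^2}{4N^2(1+u)^2}\Big[\Psi_{B\nu}(A_I-\Id)-2KB^2\nu^2\Big] \, .
\]
By Lemma \ref{lem:anti}, the bracket is at least $(1-2\epsilon)p\nu^2$ with probability at least $1-e^{-p/B}$. Furthermore, $nm^2\sigma^2=NMp$ and $1+\sigma^2\le(1+p/M)(1+p/N)$. With that probability, then,
\[
G_\ast\ge\frac{(1-2\epsilon)Mp^2}{4N(1+\sigma^2)(1+u)^2}
\ge\frac{1-2\epsilon}{(1+p/N)(1+B\sqrt{p/N})^2}\cdot\frac{M^2p^2}{4N(M+p)} \, .
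\]
The last factor is at least $\Gamma$. Since $p\le N$ and $p\le2d$, the denominator of the first factor is at most $1+C\sqrt{d/N}$ for some $C$ that depends on $B$ only. Renaming $2\epsilon$ to $\epsilon$, we arrive at our main result.

\begin{thm}\label{thm:main}
For every $\epsilon\in(0,1)$ there is a $C$, depending on $\epsilon$ only, such that the following holds. If $d\ge CK$ and the feature vectors are exchangeable, then for all $N,M\ge1$, with probability at least $1-e^{-d/C}$,
\[
G_\ast\ge\frac{1-\epsilon}{1+C\sqrt{d/N}}\cdot\frac{M^2d^2}{4N(M+d)} \, .
\]
In particular, there is an absolute constant $C_0$ such that, if $d\ge C_0K$, then $G_\ast\ge\Gamma/C_0$ with probability at least $1-e^{-d/C_0}$.
\end{thm}

By Equation (\ref{eq:chain}), this implies Equation (\ref{eq:intro}), simultaneously for all well-posed labelings of the labeled sample and all labelings of the unlabeled one.

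\subsection{Improvements in Expectation}

The constant $C$ produced by the above proof is very large. In the usual case $M\ge N$, a shorter argument gives explicit constants in expectation.

Let $d\ge2$ and $k=K-1$. We may assume that $S_X$ is almost surely nonsingular, since otherwise $EG_\ast=\infty$. Let $S'$ be the average of $\bar z_i\bar z_i^T$ over the first $N$ unlabeled samples. Write $D_k$ for the infimum of $D_H$ over subspaces of codimension at most $k$. By Equation (\ref{eq:DH}) and exchangeability,
\begin{equation}\label{eq:sym}
EG_\ast\ge\frac n4E\big[D_k(S,S_X)+D_k(S,S')\big] \, .
\end{equation}
Choose coordinates in which $S_X+S'=\Id$ and put $W=S_X-S'$. Take two subspaces $H_1$ and $H_2$ of codimension at most $k$, and let $W_H$ be the compression of $W$ to $H=H_1\cap H_2$. On $H$, the forms $S_X$ and $S'$ are $(\Id\pm W_H)/2$. As a function of a positive definite form $A$ on $H$, the sum $D_H(A,S_X)+D_H(A,S')$ is minimized at their harmonic mean $(\Id-W_H^2)/2$, where it equals $-\log\det(\Id-W_H^2)$. By Equations (\ref{eq:interlace}) and (\ref{eq:weyl}),
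\begin{equation}\label{eq:W}
D_{H_1}(S,S_X)+D_{H_2}(S,S')\ge-\log\det(\Id-W_H^2)\ge\|W_H\|^2\ge\sum_{j>4k}s_j(W)^2 \, ,
\end{equation}
because compressing to codimension at most $2k$ changes $W$ by a matrix of rank at most $4k$.

Condition on the unordered collection of the first $2N$ feature vectors. Then $W=\sum_i\varepsilon_iv_iv_i^T$, with fixed $v_i$ satisfying $\sum_iv_iv_i^T=\Id$ and with $\varepsilon$ as in (I2). Lemma \ref{lem:shrink}, with $J=N$ and $\tau=p/N$, gives
\[
F\ge\frac{2pr+(p-r)^2}{2N}\ge\frac{p^2}{2N} \, .
\]
For $Y=P^{1/2}WP^{1/2}$, Equation (\ref{eq:moments}) shows that $a:=E\|Y\|^2\ge(d^2-1)/(2N)$, and so $\tau/a\le2/(d-1)$. By Equation (\ref{eq:weyl}) and the Cauchy--Schwarz inequality,
\[
E\sum_{j>4k}s_j(W)^2\ge a-\sqrt{4k\,E\tr Y^4}\ge a-\sqrt{24k\tau a}\ge a\bigg(1-\sqrt{\frac{48k}{d-1}}\bigg) \, .
\]
Inserting this in Equations (\ref{eq:W}) and (\ref{eq:sym}), and recalling that $G_\ast\ge0$, proves the next result.

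\begin{thm}\label{thm:expect}
If the feature vectors are exchangeable, $M\ge N$, and $d\ge2$, then
\[
EG_\ast\ge\frac{(N+M)(d^2-1)}{8N}\bigg(1-7\sqrt{\frac{K-1}{d-1}}\,\bigg) \, .
\]
\end{thm}

For $K\ll d\ll N$, this bound is asymptotically at least $\Gamma/2$, and it is asymptotic to $\Gamma$ when $M=N$.

\section{Comparison to the Optimal Estimate}\label{sect:opt}

Two questions remain. How much of the optimal gain does MCPL recover? And can Theorem \ref{thm:main} be improved? Both come down to an upper bound on $\Gopt$.

Let $\Omega_X$, $\Omega_U$, and $\Omega$ be the averages of $\xi_i\xi_i^T$ over the labeled samples, the unlabeled samples with their true labels, and all samples. The first and the last of these equal $\Omega_\theta$ for $\theta=\tsup$ and $\theta=\topt$, respectively. Let $b\ge1$ be the smallest number for which $b^{-1}\Omega\preceq\Omega_X\preceq b\,\Omega$.

\begin{lem}\label{lem:regret}
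For every well-posed problem, $\Gopt-G\le Kn(b-1)^2$.
\end{lem}

To prove this, note that Equations (\ref{eq:kl}) and (\ref{eq:G}) give
\begin{equation}\label{eq:upper}
\Gopt\le n\sum_k\hat\pi_k^\mathrm{opt}\,\phi\bigg(\frac{\hat\pi_k^\mathrm{opt}}{\hat\pi_k^\mathrm{sup}}\bigg)+\frac n2D(\Omega,\Omega_X) \, .
\end{equation}
On $[1/b,b]$ we have $\phi\le(b-1)^2/2$. The priors are diagonal entries of $\Omega$ and $\Omega_X$, so their ratios lie in that interval and the first term is at most $n(b-1)^2/2$. The affine functions of $z$ form a subspace of codimension $K-1$ in the linear functions of $\xi$, on which $\Omega$ and $\Omega_X$ restrict to $S$ and $S_X$. In this larger space, the $H$ of Equation (\ref{eq:DH}) has codimension at most $2(K-1)$. Equation (\ref{eq:interlace}) then omits at most $4(K-1)$ eigenvalues, so $G\ge\frac n2D(\Omega,\Omega_X)-(K-1)n(b-1)^2$. Subtracting this from Equation (\ref{eq:upper}) proves the lemma.

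\subsection{Relative Improvement}

The experiments in \cite{loog} report the relative improvement
\[
\rho=\frac{L(\tsemi|X_{V^\ast})-L(\tsup|X_{V^\ast})}{L(\topt|X_{V^\ast})-L(\tsup|X_{V^\ast})} \, .
\]
By Equation (\ref{eq:chain}) and Lemma \ref{lem:regret}, whenever $G>0$,
\begin{equation}\label{eq:rho}
0\le1-\rho\le\frac{Kn(b-1)^2}{G} \, .
\end{equation}

Consider any fixed labeled data set of $n$ points with nonsingular $\Omega$, and let $X$ be a uniformly random subset of size $N$. The leverages $\xi_i^T\Omega^{-1}\xi_i$ average to $d+K$. Suppose that none exceeds $\kappa d$, that $K\le d$, and that $s^2:=9\kappa d\log d/m\le1/4$. By (I3), except with probability $4/d^2$, the eigenvalues of the smaller sample's moment matrix relative to $\Omega$ are within $s$ of $1$. As in Equation (\ref{eq:flip}), those of $\Omega_X$ are then within $ms/N\le1/2$ of $1$. So $\Omega_X$ is nonsingular, the problem is well-posed, and $b-1\le2ms/N$. Using $nm\le2NM$, we get
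\[
Kn(b-1)^2\le72\,\kappa K\,\frac{Md\log d}{N} \, .
\]
On the other hand, $M\ge d$ implies $\Gamma\ge Md^2/(8N)$. Theorem \ref{thm:main} and Equation (\ref{eq:rho}) now give the following.

\begin{thm}\label{thm:ratio}
There is an absolute constant $C$ with the following property. Take a labeled data set whose leverages are at most $\kappa d$, and reveal the labels of a uniformly random subset of size $N$. If $d\ge CK$ and $\min(N,M)\ge C\kappa d\log d$, then with probability at least $1-1/d$ the supervised problem is well-posed and
\[
\rho\ge1-\frac{C\kappa K\log d}{d} \, .
\]
\end{thm}

Nothing here requires the LDA model to fit the data or the classes to be separated.

\subsection{Sharpness}

In this subsection, $K$ is fixed, $d\to\infty$, and the sample sizes and the distribution may depend on $d$. We consider two examples with independent samples and continuous features. In both, the problem is well-posed with probability tending to one.

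We use the following observation twice. Suppose that $d/N\to0$ and that
\begin{equation}\label{eq:zeta}
\Gopt/\Gamma\le(1+o_P(1))\,\zeta+o_P(1)\quad\text{for some }\zeta\ge0\text{ with }E\zeta\le1+o(1) \, .
\end{equation}
Theorem \ref{thm:main} gives $\Gopt/\Gamma\ge G/\Gamma\ge1-o_P(1)$. Hence $E(1-\zeta)_+\to0$ by bounded convergence, and $E|\zeta-1|=E\zeta-1+2E(1-\zeta)_+\to0$. So both $G/\Gamma$ and $\Gopt/\Gamma$ tend to $1$ in probability.

\paragraph{Gaussian classes.}
Let the data come from an LDA model with fixed priors and arbitrary means and covariance matrix. Assume that $N\ge2d+K$ and $M\ge d$. Neither $b$ nor $D(\Omega,\Omega_X)$ changes under an invertible linear map of $\xi$. We may thus take $\xi=(e_y/\sqrt{\pi_y},\gamma)$, with $\gamma$ standard normal and independent of $y$, so that $E\xi\xi^T=\Id$.

The blocks of $\Omega_X-\Id$ that involve the class coordinates have expected squared Frobenius norm $O(d/N)$. The remaining block is controlled by (I4). Thus $\|\Omega_X-\Id\|_\op=O_P(\sqrt{d/N})$ and, likewise, $\|\Omega_U-\Id\|_\op=O_P(\sqrt{d/M})$. The class block of $\Omega_X$ tends to the identity. Its Schur complement is $1/N$ times a Wishart matrix with $N-K\ge2d$ degrees of freedom, and by (I4) the smallest eigenvalue of this complement stays away from zero. Hence $\|\Omega_X^{-1}\|_\op=O_P(1)$, and the same holds for $\Omega$. From $\Omega-\Omega_X=\frac Mn(\Omega_U-\Omega_X)$, we obtain
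\[
n(b-1)^2=O_P(Md/N)=O_P(\Gamma/d) \, .
\]
Theorem \ref{thm:main} and Equation (\ref{eq:rho}) give $\rho=1-O_P(1/d)$.

If in addition $d/m\to0$, then $\Omega$ and $\Omega_X$ tend to $\Id$ in operator norm. Since $\phi(\lambda)\sim(\lambda-1)^2/2$ as $\lambda\to1$, Equation (\ref{eq:upper}) gives the inequality in Equation (\ref{eq:zeta}) with $\zeta=n\|\Omega-\Omega_X\|^2/(4\Gamma)$. Moreover,
\[
E\|\Omega-\Omega_X\|^2=\frac M{nN}\big(E|\xi|^4-d-K\big)=(1+o(1))\frac{Md^2}{nN} \, ,
\]
so $E\zeta\to1$, as required.

\paragraph{A scale mixture.}
To see that the factor $M/(M+d)$ in $\Gamma$ is right as well, let $M\ge1$ be arbitrary and put $c=M/(M+d)$. Take uniform labels that are independent of the features, and $z=\sqrt\chi\,\gamma$ with $\gamma$ standard normal. The independent scale $\chi$ equals $c+(1-c)Md$ with probability $1/(Md)$ and $c$ otherwise. Then $\xi=(\sqrt Ke_y,z)$ again has $E\xi\xi^T=\Id$.

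Keep $d$, $M$, and the unlabeled sample fixed and let $N\to\infty$. Almost surely, $\Omega_X\to\Id$ and
\[
n(\Omega-\Omega_X)\to\Xi:=\sum_{\text{unlabeled }i}(\xi_i\xi_i^T-\Id) \, .
\]
Let $\Xi_0$ be the class block of $\Xi$. Note that $\Gamma_0=N\Gamma$ does not depend on $N$. Equation (\ref{eq:upper}) gives
\[
\limsup_{N\to\infty}\frac{\Gopt}{\Gamma}\le\frac{\|\Xi\|^2+2\|\Xi_0\|^2}{4\Gamma_0} \, .
\]
With probability at least $1-1/d$, all unlabeled samples have $\chi=c$. Let $\zeta$ be the right-hand side on that event and zero elsewhere. Conditionally on that event, the feature block of $\Xi$ has expected squared norm
\[
M^2d(1-c)^2+Mc^2d(d+1)=4\Gamma_0+Mc^2d \, .
\]
The two off-diagonal blocks contribute $2KMcd$ and the class block at most $K^2M$. As $Mcd=4\Gamma_0/d$ and $cd\ge1/2$, we find $E\zeta\le1+O(1/d)$. Now choose $N_0(d)\ge d^2$ so large that, for all $N\ge N_0(d)$, the problem is well-posed and $\Gopt/\Gamma\le\zeta+1/d$ with probability at least $1-2/d$. Then Equation (\ref{eq:zeta}) holds.

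The two examples establish our last result.

\begin{thm}\label{thm:sharp}
Fix $K$ and let $d\to\infty$.
\begin{enumerate}
\item For independent samples from any LDA model with fixed priors, $\rho=1-O_P(1/d)$ whenever $N\ge2d+K$ and $M\ge d$. If also $d/\min(N,M)\to0$, then $G/\Gamma\to1$ and $\Gopt/\Gamma\to1$ in probability.
\item For every sequence $M=M(d)\ge1$, there are distributions with continuous features and numbers $N_0(d)$ such that $G/\Gamma\to1$ and $\Gopt/\Gamma\to1$ in probability whenever $N\ge N_0(d)$.
\end{enumerate}
\end{thm}

No estimate of the LDA parameters gains more than $\Gopt$. The factor $1-\epsilon$ in Theorem \ref{thm:main} can therefore not be replaced by a constant above one, in any regime of $M$, even for an estimator that is given all labels.

\section{Discussion}\label{sect:disc}

\subsection{The Value of an Unlabeled Sample}

For $K$ fixed and $1\ll d\ll\min(N,M)$, Theorems \ref{thm:main} and \ref{thm:sharp} say that the worst-case gain over all distributions is $(1+o(1))\,d^2/(4N)$ per additional sample. This value is the same whether or not the additional samples come with labels, and Gaussian classes attain it. Asymptotically, misspecification cannot reduce the gain below its value under the model.

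All relative improvements in log-likelihood reported in \cite{loog}, where $N=2d+K$, exceed $0.9$. Loog suggested that this is due to a more stable estimate of the covariance matrix. Lemma \ref{lem:regret} and the first part of Theorem \ref{thm:sharp} support that explanation: the missing labels matter in only $O(K)$ directions. The dimensionalities in those experiments are too low, however, for our bounds to account for the reported numbers.

\subsection{Limitations}

Theorem \ref{thm:det} holds in every dimension, but our rates need $d$ to exceed a multiple of $K$. We have not optimized that multiple. It is very large in Theorem \ref{thm:main}, and Theorem \ref{thm:expect} is informative only for $d-1>49(K-1)$. When $N$ is proportional to $d$, we prove a gain of at least a constant times $\Gamma$ but do not identify the best constant. Finally, like the theorems they strengthen, our results concern the log-likelihood on the full training set. They make no claim about test data or error rates.

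\section{Conclusion}\label{sect:conc}

We have turned the strict improvement guarantee for MCPL-based LDA into a quantitative one. When the dimensionality is large compared to the number of classes, the gain is with high probability at least of order $M^2d^2/(N(M+d))$, for every feature distribution and every labeling. When the labeled sample is also large compared to the dimensionality, the optimal leading constant is $1/4$, and knowing the missing labels would not improve it.

\end{document}
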